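# When does Dyson's density determine the eigenvalue correlations? Bound states of fictitious fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzieper and Freilikher argued that Dyson's density and the strength of a logarithmic singularity determine the eigenvalue correlations of a unitary ensemble in every part of the spectrum. We ask when this holds for a microscopic density of arbitrary shape. We assume that the rescaled Dyson densities and the residual weights converge under uniform polynomial bounds, and that the limiting density has infinite mass. All possible limits of the two-point kernel are then found. They form a family indexed by an interval $[0,d]$, where the finite integer $d$ counts normalizable states of the fictitious fermions at the Fermi level. Hence the correlations are determined if and only if $d=0$. This is the case whenever, on one half-line, the limiting density is comparable to $|x|^{\nu-1}$ with $\nu>0$ and the residual weight is comparable to a power. For a comb of Lorentzian peaks of widths $n^{-p}$, $p>0$, we find $d=\lceil (p-1)/2\rceil$. For $p>1$ this gives two sequences of ensembles with the same limiting Dyson density and different limiting densities of states.

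## 1 Introduction and basic relations

The eigenvalues of a $U(N)$ invariant random matrix have the joint distribution

$$
\frac1{\mathcal Z_N}\prod_{j<k}|x_j-x_k|^2\prod_{k=1}^N d\mu(x_k). \tag{1}
$$

For $d\mu=|x|^{2\alpha}e^{-2v(x)}dx$, Kanzieper and Freilikher [1] treated the eigenvalues as fictitious non-interacting fermions and derived an asymptotic equation for the highest occupied state. Only $\alpha$ and Dyson's density, continued beyond its support, enter that equation. They concluded that these data fix all correlation functions throughout the spectrum.

This conclusion can be formulated without analyticity. Dyson's density is the measure $\sigma$ of mass $N$ whose potential $U(z)=\int\log|z-t|\,d\sigma(t)$ makes $W=v-U-\mathrm{const}$ non-negative on $\mathbb R$ and zero on $S=\operatorname{supp}\sigma$. Up to a constant factor,

$$
d\mu=e^{-2U}d\omega , \tag{2}
$$

with the *residual weight* $d\omega=|x|^{2\alpha}e^{-2W}dx$. Here $W$ takes the place of the continued density. If $P_k$ are the orthonormal polynomials of $\mu$ and $\varphi_k=P_ke^{-U}$, the $n$-point correlation measure is $\det\|K_N(x_j,x_k)\|\prod d\omega(x_k)$, where

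$$
K_N(x,y)=\sum_{k=0}^{N-1}\varphi_k(x)\varphi_k(y). \tag{3}
$$

At finite $N$ the pair $(\sigma,\omega)$ trivially determines $K_N$, so the content of the claim is local. *If the pairs, written in a microscopic variable, converge to some $(\sigma,\omega)$, does this limit determine the limit of the kernels? If not, what is left undetermined?* The purpose of this paper is to answer both questions.

Earlier work treats particular limits. For analytic potentials, Riemann–Hilbert analysis gives the sine, Airy and Bessel kernels [2,3] and Painlevé kernels at critical points [4–6]. Regular points of non-analytic potentials are covered in Ref. [7], and the origin of the Freud weight in Ref. [8]. Classes with real exponents were predicted in Ref. [9]. Lubinsky [10] related scaling limits to de Branges spaces. For a fixed measure $\mu$, canonical systems yield criteria for regularly varying limits and for limit cycles [11]; there the scale is read from the kernel itself. To our knowledge, the questions above have not been studied for a general $\sigma$.

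We borrow Hörmander's estimate [12] in the way familiar from Bergman kernel asymptotics [13], and de Branges' description of the domain of multiplication by $z$ [14]. The fractional occupation found below corresponds to the indivisible intervals of de Branges' theory. Its analogue for a window with finitely many levels is known from the birth of a cut [15].

Put $\langle z\rangle=2+|z|$. A *profile* is a pair $(\sigma,\omega)$ of positive Radon measures on $\mathbb R$. It is *$L$-tame*, with $L$ a positive integer, if for all intervals $I=[x-r,x+r]$, $0<r\le1$,

$$
\sigma(I)\le\langle x\rangle^{L}r^{1/L},\qquad \omega(I)\le\langle x\rangle^{L}, \tag{4}
$$

$$
\omega(I)\ge\langle x\rangle^{-L}r^{L}\quad\text{if }x\in S,\qquad\qquad \sigma([-L,L])\ge1/L . \tag{5}
$$

Constant factors can be absorbed by increasing $L$, and neither measure needs a density. The first bound in Eq. (5) is a mass-density condition of the type used in Ref. [16].

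An *$L$-tame ensemble* is given by Eqs. (1) and (2) with an $L$-tame profile of finite mass $M=\sigma(\mathbb R)$. We require that $|N-M|\le L$, that polynomials of degree less than $N$ lie in $L^2(\mu)$, and that $U=M\log\langle z\rangle+O(1)$. The last condition is automatic for compact $S$. This class allows $\sigma$ to be an approximate Dyson density as well as the exact one. Ensembles are *uniformly tame* if they share one $L$. Convergence of profiles means vague convergence of both measures.

## 2 Effective one-particle space

A *potential* of $\sigma$ is any subharmonic $U$ with $\Delta U=2\pi\sigma$ and $U(\bar z)=U(z)$. For an entire function $f$ write

$$
\tilde f=|f|e^{-U},\qquad \|f\|^2=\int|f|^2d\mu=\int\tilde f^{\,2}d\omega .
$$

For an ensemble, let $\mathcal F$ be the space of polynomials of degree less than $N$. For a tame profile of infinite mass, let $\mathcal F$ consist of the entire functions with $\|f\|<\infty$ for which $\tilde f$ is bounded on $\mathbb C$ by a power of $\langle z\rangle$. Lemma 3 will show that $\mathcal F$ is a Hilbert space with continuous point evaluations. The kernel of a closed subspace with orthonormal basis $f_k$ is

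$$
K(z,w)=e^{-U(z)-U(w)}\sum_k f_k(z)\overline{f_k(w)} . \tag{6}
$$

Two potentials differ by $\operatorname{Re}h$, with $h$ entire and real on $\mathbb R$. When we change the potential we multiply $\mathcal F$ by $e^h$. This changes neither $K$ on $\mathbb R^2$ nor $K(z,z)$.

**Lemma 1.** *Let $\sigma$ obey Eq. (4), and put $b=2L^2$.*

*(i) On the disc $B(z_0)$ with centre $z_0$ and radius $r(z_0)=c(L)\langle z_0\rangle^{-b}$ there is a holomorphic $h$ with $\operatorname{Re}h(z_0)=U(z_0)$ and $|U-\operatorname{Re}h|\le1$.*

*(ii) If $\sigma([-R,R])\ge\eta>0$, there is a continuous $\ell$, harmonic off $S$, such that $|\ell-\log\langle z\rangle|\le C(L,R,\eta)$ and $U+a\ell$ is subharmonic for every $a\ge-\eta$.*

*(iii) If $\sigma_n\to\sigma$ and all $\sigma_n$ obey Eq. (4), the potentials can be chosen so that $U_n\to U$ locally uniformly.*

*Proof.* Let $\gamma=1/(2L)$ and let $\tau$ be the restriction of $\sigma$ to $[x_0-1,x_0+1]$. A dyadic decomposition gives

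$$
\sup_z\int|z-t|^{-\gamma}d\tau(t)\le C\langle x_0\rangle^L . \tag{7}
$$

Since $|\log A-\log B|\le\gamma^{-1}|A-B|^\gamma(A^{-\gamma}+B^{-\gamma})$, the logarithmic potential of $\tau$ is $\gamma$-Hölder with constant $C\langle x_0\rangle^L$. For $x_0=\operatorname{Re}z_0$ it differs from $U$ by a function harmonic in $|z-z_0|<1$. This proves (i).

For (ii), take the logarithmic potential of the normalized restriction of $\sigma$ to $[-R,R]$.

For (iii), integrate $\log|z-t|$ over $|t|\le1$ and $\log|E_{L+1}(z/t)|$ over $|t|>1$, where $E_{L+1}$ is the Weierstrass factor. The tails are uniformly small by Eq. (4). Since $\sigma$ has no atoms, the potentials converge off the real axis, and they are locally equicontinuous. ∎

Apply the mean value inequality and the Schwarz lemma to $fe^{-h}$ on $B(z_0)$. For entire $f$ we obtain

$$
\tilde f(z_0)^2\le C\langle z_0\rangle^{2s+2b}\int_{\mathbb C}\tilde f^{\,2}\langle z\rangle^{-2s}dA , \tag{8}
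$$

$$
\tilde f(z_0)\le3\tilde f(z)+6\,\frac{|z-z_0|}{r(z_0)}\sup_{B(z_0)}\tilde f,\qquad z\in B(z_0). \tag{9}
$$

**Lemma 2.** *Let $\sigma$ obey Eq. (4) and have infinite mass. Let $u:\mathbb C\to[-\infty,\infty)$ be continuous and subharmonic off $S$. If $u\le0$ on $S$ and $u\le C\log\langle z\rangle$ everywhere, then $u\le0$.*

*Proof.* The function $u_+=\max(u,0)$ is subharmonic on $\mathbb C$ and has logarithmic growth. Hence

$$
u_+(z)=c+\int(\log|z-t|-\log\langle t\rangle)\,d\lambda(t)
$$

with a finite positive measure $\lambda$. Infinitely many integers $n$ satisfy $\sigma([n,n+1])\ge\langle n\rangle^{-2}$. For these $n$, let $\tau_n$ be the normalized restriction of $\sigma$ to $[n,n+1]$, and let $p_n$ be its logarithmic potential.

Equation (7) and Jensen's inequality give $p_n\ge-C\log\langle n\rangle$. Also $p_n(t)\ge\log\langle t\rangle-\log4$ for $|t|\ge2\langle n\rangle$. So $(p_n(t)-\log\langle t\rangle)/\log\langle n\rangle$ is uniformly bounded below, and it tends pointwise to $1$. As $\int u_+d\tau_n=0$, Fatou's lemma gives $\lambda=0$. Thus $u_+$ is constant, and it vanishes on $S$. ∎

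**Lemma 3.** *For every $L$-tame ensemble and every $L$-tame profile of infinite mass,*

$$
\tilde f(z)\le C(L)\langle z\rangle^{k_0}\|f\|,\qquad f\in\mathcal F,\quad k_0=L+L^3. \tag{10}
$$

*Proof.* Put $A_\kappa=\sup_{\mathbb C}\tilde f\langle z\rangle^{-\kappa}$, and take $\ell$ from Lemma 1 with $R=L$, $\eta=1/L$. The function $\log\tilde f-\kappa\ell$ is subharmonic off $S$. Therefore

$$
A_\kappa\le C(L,\kappa)\sup_{x\in S}\tilde f(x)\langle x\rangle^{-\kappa},\qquad\kappa\ge L. \tag{11}
$$

For infinite mass this follows from Lemma 2. For an ensemble the function tends to $-\infty$ at infinity, and the ordinary maximum principle applies.

Let $x\in S$ and $0<\varepsilon<1$. Average Eq. (9), with $z_0=x$, against $\omega$ over the interval $|z-x|\le\varepsilon r(x)/\langle x\rangle$. By Eq. (5),

$$
\tilde f(x)\le C_\varepsilon\langle x\rangle^{k_0}\|f\|+6\varepsilon\langle x\rangle^{-1}\sup_{B(x)}\tilde f . \tag{12}
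$$

By Eqs. (11) and (12), $A_\kappa<\infty$ implies $A_{\kappa-1}<\infty$ whenever $\kappa\ge k_0+1$. So $A_{k_0}$ is finite. The same equations give $A_{k_0}\le C_\varepsilon\|f\|+C\varepsilon A_{k_0}$, and we take $\varepsilon$ small. ∎

To construct elements of $\mathcal F$ we use Hörmander's theorem [12, Theorem 4.4.2]. It states that for subharmonic $\Phi$ on $\mathbb C$ the equation $\bar\partial u=g$ has a solution with

$$
\int|u|^2e^{-2\Phi}(1+|z|^2)^{-2}dA\le\int|g|^2e^{-2\Phi}dA ,
$$

provided the right side is finite. With $\Phi=U+a\ell$ this becomes

$$
\int|u|^2e^{-2U}\langle z\rangle^{-2a-4}dA\le C\int|g|^2e^{-2U}\langle z\rangle^{-2a}dA . \tag{13}
$$

Here $C$ depends only on $L$, on $a$, and on an $R$ with $\sigma([-R,R])\ge|a|+1$. Infinite mass makes every real $a$ available.

**Lemma 4.** *Let $\sigma$ obey Eq. (4) and have infinite mass.*

*(i) For $|z_0|\le1$ and $\kappa>0$ there is an entire $\psi$ with $\tilde\psi(z_0)=1$ and $\tilde\psi\le C\langle z\rangle^{-\kappa}$. The constant depends only on $L$, on $\kappa$, and on an $R$ with $\sigma([-R,R])\ge\kappa+b+4$.*

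*(ii) Let $\sigma_n\to\sigma$ and $U_n\to U$ be as in Lemma 1(iii). If $f$ is entire and $\tilde f\le C\langle z\rangle^{\kappa}$ for some real $\kappa$, there are entire $f_n\to f$, locally uniformly, with $|f_n|e^{-U_n}\le C'\langle z\rangle^{\kappa+b+3}$.*

*Proof.* (i) Let $\chi$ be a smooth cutoff supported in $B(z_0)$ and equal to $1$ on the concentric disc of half the radius. Apply Eq. (13) with $g=e^h\bar\partial\chi/(z-z_0)$ and $a=-\kappa-b-3$. Then $\psi=\chi e^h-(z-z_0)u$ is entire and $\psi(z_0)=e^{h(z_0)}$. Equation (8) with $s=a+3$ gives the bound.

(ii) Let $R_n\to\infty$ so slowly that $|U_n-U|\le1$ on $|z|\le2R_n$ for large $n$. Let $\chi_n$ be supported in this disc, equal to $1$ on $|z|\le R_n$, with gradient $O(1/R_n)$. Apply Eq. (13) for $U_n$ with $g=f\bar\partial\chi_n$ and $a=\kappa+1$. Its constant is uniform for large $n$, and its right side is $O(R_n^{-2})$.

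The solutions $u_n$ are holomorphic in $|z|<R_n$, so they tend to zero locally uniformly. Put $f_n=\chi_nf-u_n$ and use Eq. (8) with $s=a+2$. ∎

Now set

$$
\mathcal D_k=\{f\in\mathcal F:\ z^kf\in\mathcal F\},\qquad \mathcal F_k=\overline{\mathcal D_k}.
$$

For an ensemble, the orthogonal complement of $\mathcal D_k$ is spanned by the $k$ highest occupied states $P_{N-1},\dots,P_{N-k}$. For a profile of infinite mass, we therefore regard the vectors orthogonal to $\mathcal D_k$ as *bound states at the Fermi level*. They account for everything that Dyson's density fails to determine.

**Theorem 1.** *Let $(\sigma,\omega)$ be a tame profile of infinite mass.*

*(a) There is a finite integer $d\ge0$ such that*

$$
\mathcal F=\mathcal F_0\supsetneq\mathcal F_1\supsetneq\dots\supsetneq\mathcal F_d=\mathcal F_{d+1}=\cdots, \tag{14}
$$

*and each strict inclusion has codimension one. Let $K^{(j)}$ be the kernel of $\mathcal F_j$, and put*

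$$
K^{(j+\theta)}=(1-\theta)K^{(j)}+\theta K^{(j+1)},\qquad0\le\theta\le1 . \tag{15}
$$

*(b) Let uniformly tame ensembles have profiles converging to $(\sigma,\omega)$. Every subsequence of their kernels has a further subsequence converging, locally uniformly on $\mathbb R^2$, to $K^{(t)}$ for some $t\in[0,d]$.*

*(c) For every $t\in[0,d]$, some such sequence of kernels converges to $K^{(t)}$.*

*In particular, the profile determines the limiting correlations if and only if $d=0$, that is, if and only if multiplication by $z$ is densely defined in $\mathcal F$.*

Different values of $t$ give different densities of states, because

$$
\int\big[K^{(0)}(x,x)-K^{(t)}(x,x)\big]d\omega(x)=t .
$$

*Proof of (a).* For a linear set $X\subset\mathcal F$ define

$$
QX=\{f/(z-i):f\in X,\ f(i)=0\}.
$$

Division by $z-i$ does not increase the norm. Moreover, the functions of $X$ vanishing at $i$ are dense among those of $\overline X$ vanishing at $i$. Since $\mathcal D_{k+1}=Q\mathcal D_k$, we get

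$$
\overline{QX}=\overline{Q\overline X},\qquad \mathcal F_{k+1}=\overline{Q\mathcal F_k}. \tag{16}
$$

So once two consecutive spaces coincide, all later ones do. If $\phi\in\mathcal F_k\ominus\mathcal F_{k+1}$ vanishes at $i$, then

$$
0=\operatorname{Im}\int\frac{|\phi|^2}{x-i}\,d\mu=\int\frac{|\phi|^2}{1+x^2}\,d\mu ,
$$

so $\phi=0$. Each codimension is therefore at most one, and $K^{(k)}(i,i)$ drops at each strict inclusion.

It remains to prove that $d\le k_1$, where $k_1=k_0+b+L+5$. Let $f\in\mathcal D_{k_1}$, $f\neq0$. Lemma 3 gives $\tilde f\le C\langle z\rangle^{-b-L-5}$. If $f(\zeta)=0$, Eq. (9) then gives $\tilde f(x)/|x-\zeta|\le C\langle x\rangle^{-L-5}$, uniformly in $\zeta$.

Suppose first that $f$ has infinitely many zeros. Along them, the functions $f/(1-z/\zeta)\in\mathcal D_{k_1+1}$ tend to $f$ in norm, by dominated convergence. Thus $f\in\mathcal F_{k_1+1}$.

Suppose next that $f$ has finitely many zeros. The space $\mathcal D_{k_1}$ is complete in the norm $\|(z+i)^{k_1}f\|$, and it is infinite-dimensional by Lemma 4(i). Its algebraic dimension is thus uncountable, so it contains a $g$ for which $g/f$ is not rational. By Picard's theorem, $f+\varepsilon g$ has infinitely many zeros for all but at most one $\varepsilon\ne0$. Letting $\varepsilon\to0$, we again find $f\in\mathcal F_{k_1+1}$.

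*Proof of (b).* Take one $L$ for the ensembles and the limit, and choose $U_n\to U$. By Lemma 3 and Montel's theorem we may pass to a subsequence along which the kernels converge to some $K'$, locally uniformly on $\mathbb C^2$.

Let $\mathcal W$ be the set of locally uniform limits $f=\lim f_n$, where $f_n$ belongs to the space of the $n$-th ensemble and the norms $\|f_n\|_n$ are bounded. By Lemma 3 and vague convergence, $\mathcal W\subset\mathcal F$ and $\|f\|\le\liminf\|f_n\|_n$. Let $\mathcal G\subset\mathcal W$ consist of the limits for which one can also arrange

$$
\lim_{R\to\infty}\limsup_n\int_{|x|>R}|f_n|^2d\mu_n=0 .
$$

In that case $\|f_n\|_n\to\|f\|$. Both sets are linear. In the order of positive definite kernels,

$$
K_{\overline{\mathcal G}}\le K'\le K_{\overline{\mathcal W}} . \tag{17}
$$

To see this, let $\Lambda$ be a finite linear combination of point evaluations, and let $\xi=\lim\|\Lambda\|_n$. For $f\in\mathcal G$ we have $|\Lambda f|\le\xi\|f\|$, which is the first inequality. The vectors representing $\Lambda$ converge to some $g\in\mathcal W$ with $\Lambda g=\xi^2$ and $\|g\|\le\xi$, which gives the second.

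Next, $\mathcal D_{k_1}\subset\mathcal G$. Indeed, Lemma 4(ii) supplies approximants with $|f_n|e^{-U_n}\le C\langle z\rangle^{-L-2}$. They have uniformly small tails, and they correspond to polynomials of degree at most $M_n-L-2<N_n$. Hence $\mathcal F_d\subset\overline{\mathcal G}$. By Lemma 4(i) we can fix $\psi\in\mathcal D_{k_1}$ with $\psi(i)=1$, together with its approximants $\psi_n$.

We also have $Q\mathcal W\subset\mathcal G$. If $f=\lim f_n\in\mathcal W$ vanishes at $i$, the functions

$$
\frac{f_n-f_n(i)\psi_n/\psi_n(i)}{z-i}
$$

lie in the spaces of the ensembles and converge to $f/(z-i)$. Their tail integrals are $O(R^{-2})$.

Let $j\le d$ be the largest index with $\mathcal W\subset\mathcal F_j$. If $j=d$, Eq. (17) gives $K'=K^{(d)}$. Otherwise choose $f\in\mathcal W\setminus\mathcal F_{j+1}$ and put

$$
g=\frac{f-f(i)\psi}{z-i}\in\mathcal G .
$$

Since $\psi\in\mathcal F_{j+1}$, we have $\mathcal F_j=\mathbb C\,(f-f(i)\psi)+\mathcal F_{j+1}$. Equation (16) then gives $\mathcal F_{j+1}=\mathbb Cg+\mathcal F_{j+2}$. If $j+1<d$, then $g\notin\mathcal F_{j+2}$, and we repeat the step with $g$ in place of $f$.

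After finitely many steps, $\mathcal F_{j+1}$ is spanned by $\mathcal F_d$ and elements of $\mathcal G$. So Eq. (17) yields $K^{(j+1)}\le K'\le K^{(j)}$. The outer kernels differ by a kernel of rank one, and therefore $K'$ has the form of Eq. (15).

*Proof of (c).* Put $q=k_0+b+3$ and $s_0=-q-L-2$. For $n\ge L$, $R\ge1$ and $s_0\le s\le d$, consider

$$
\sigma_n=\sigma|_{[-n,n]},\qquad \omega_{n,R,s}=(1+x^2/R^2)^s\,\omega|_{[-n-1,n+1]},\qquad N_n=\lfloor\sigma_n(\mathbb R)\rfloor+q+1 .
$$

These ensembles are uniformly tame, and $\sigma_n$ obeys Eq. (4) with the original $L$. Denote their kernels by $K_{n,R,s}$. Fix $R$ and let $n\to\infty$.

For $s=s_0$, Lemmas 3 and 4(ii) approximate any $f\in\mathcal F$ by polynomials of degree less than $N_n$. By dominated convergence, their norms have a limit not exceeding $\|f\|$. Hence $\liminf_n K_{n,R,s_0}(i,i)\ge K^{(0)}(i,i)$.

For $s=d$, every locally uniform limit $g$ of unit vectors satisfies $\int|g|^2(1+x^2/R^2)^d\,d\mu\le1$. By Lemma 3 such limits exist along subsequences and lie in the unit ball of $\mathcal D_d$. Hence $\limsup_nK_{n,R,d}(i,i)\le K^{(d)}(i,i)$.

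The value $K_{n,R,s}(i,i)$ is continuous in $s$. Given $t$, we can therefore choose $n(R)\ge R$ and $s(R)$ so that it lies within $1/R$ of $K^{(t)}(i,i)$. As $R\to\infty$, these profiles converge to $(\sigma,\omega)$. By the proof of (b), every limit point of the kernels is some $K^{(t')}$ with $K^{(t')}(i,i)=K^{(t)}(i,i)$. This value is strictly decreasing on $[0,d]$, so $t'=t$. ∎

## 3 Local eigenvalue correlations

Theorem 1 reduces the problem to computing $d$. We first give a condition for $d=0$ and apply it to the scaling limits of Ref. [1]. We then exhibit profiles with every value of $d$.

### 3.1 Power-law tails and the absence of bound states

**Theorem 2.** *Let $(\sigma,\omega)$ be tame. Suppose that on some half-line the two measures have densities bounded above and below by positive multiples of $|x|^{\nu-1}$ and $|x|^{\vartheta}$, respectively, where $\nu>0$ and $\vartheta\in\mathbb R$. Then $d=0$.*

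Off that half-line nothing beyond tameness is assumed.

*Proof.* We may take the half-line to extend to $+\infty$. Suppose that a unit vector $\phi\in\mathcal F$ is orthogonal to $\mathcal D_1$. For $\operatorname{Im}w>0$ put

$$
J(w)=\int\frac{|\phi(y)|^2d\mu(y)}{y-w},\qquad H(w)=\operatorname{Im}\frac{-1}{J(w)}>0 .
$$

For $f\in\mathcal F$, the function $[f(z)\phi(w)-f(w)\phi(z)]/(z-w)$ belongs to $\mathcal D_1$. Thus

$$
f(w)J(w)=\phi(w)\int\frac{f\bar\phi\,d\mu}{y-w}.
$$

Apply the Cauchy–Schwarz inequality and maximize over unit vectors $f$. This gives

$$
K^{(0)}(w,w)\operatorname{Im}w\le\tilde\phi(w)^2H(w). \tag{18}
$$

Let $R$ be large, $x\in[R,2R]$, $\Delta=R^{1-\nu}$, and $w=x+i\Delta$. Pass to the variable $s=(y-x)/\Delta$ and divide $\omega$ by $\Omega=R^\vartheta\Delta$. Call the resulting profile $(\sigma_x,\omega_x)$.

On $|s|\le R^\nu/2$ both of its densities are comparable to $1$. On $|s|\ge R^\nu/2-1$ the quantities $\Delta^{\pm1}$, $\Omega^{\pm1}$ and $\langle y\rangle$ are bounded by a fixed power of $\langle s\rangle$. These profiles are therefore uniformly tame.

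Lemma 4(i), applied at $s=i$, gives $K^{(0)}(w,w)\ge c/\Omega$. Lemma 3, applied to the profile $(\sigma_x,\omega_x/(1+s^2))$, gives

$$
\tilde\phi(w)^2\le\frac C\Omega\int\frac{\Delta^2|\phi(y)|^2d\mu(y)}{(y-x)^2+\Delta^2}=\frac{C\Delta}{\Omega}\operatorname{Im}J(w).
$$

Inserting both bounds in Eq. (18), we obtain

$$
\operatorname{Im}J(x+i\Delta)\;H(x+i\Delta)\ge c>0,\qquad R\le x\le2R . \tag{19}
$$

Since $\Delta/R\to0$, dominated convergence gives $\int_R^{2R}\operatorname{Im}J(x+i\Delta)\,dx\to0$. The function $H$ is positive and harmonic, and $J(iy)\sim i/y$. Hence

$$
\frac1\pi\int\frac{R\,H(x+i\Delta)}{x^2+R^2}\,dx\le H(i\Delta+iR)=O(R),
$$

so $\int_R^{2R}H(x+i\Delta)\,dx=O(R^2)$. Now integrate the square root of Eq. (19) over $[R,2R]$. The Cauchy–Schwarz inequality gives $\sqrt c\,R\le o(R)$, a contradiction. ∎

### 3.2 Origin, bulk and soft-edge scaling limits

Consider the weight $|\lambda|^{2\alpha}e^{-2Nv(\lambda)}$, where $\alpha>-\frac12$, $v$ is locally Hölder continuous, and $v(\lambda)/\log|\lambda|\to+\infty$. Let $\mu_v$ be the equilibrium probability measure and $U_v$ its logarithmic potential. By [17, Theorem I.1.3], $\mu_v$ has compact support, and for a suitable constant the function $W=v-U_v-\mathrm{const}$ is non-negative quasi-everywhere and non-positive on the support.

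Fix $\lambda_0$ and $\nu>0$. Assume that each side of $\lambda_0$ is of one of two kinds, and that at least one side is of the first kind.

- *Occupied:* near $\lambda_0$, $\mu_v$ has a density $(c_\pm+o(1))|\lambda-\lambda_0|^{\nu-1}$ with $c_\pm>0$. Put $w_\pm=0$.
- *Vacant:* $\mu_v$ has no mass near $\lambda_0$, and $W(\lambda)/|\lambda-\lambda_0|^\nu\to w_\pm\in[0,\infty]$. Put $c_\pm=0$.

Let $\alpha_0=\alpha$ if $\lambda_0=0$, and $\alpha_0=0$ otherwise.

**Corollary.** *Under these assumptions, the kernels in the variable $x=N^{1/\nu}(\lambda-\lambda_0)$ converge locally uniformly to the kernel $K^{(0)}$ of the profile*

$$
d\sigma=c_\pm|x|^{\nu-1}dx,\qquad d\omega=|x|^{2\alpha_0}e^{-2w_\pm|x|^\nu}dx\qquad(\pm x>0). \tag{20}
$$

*Moreover, $K^{(0)}(0,0)>0$.*

*Proof.* For $\lambda$ in the support, the variational inequalities give $U_v(t)-U_v(\lambda)\le C|t-\lambda|^\gamma$ for almost all real $t$, with some $\gamma\in(0,1)$. For large $t$ this uses the logarithmic growth of $U_v$. The Poisson formula extends the bound to complex $t$, and Jensen's formula gives

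$$
\mu_v([\lambda-r,\lambda+r])\le Cr^\gamma . \tag{21}
$$

As in Lemma 1, $U_v$ is then Hölder continuous. So $W$ is locally Hölder, non-negative, and zero on the support.

Let $\sigma_N$ be the image of $N\mu_v$, and let $d\omega_N=a_N|\lambda|^{2\alpha}e^{-2NW(\lambda)}dx$. Here $a_N=N^{2\alpha/\nu}$ if $\lambda_0=0$, and $a_N=|\lambda_0|^{-2\alpha}$ otherwise. These profiles converge to Eq. (20) by dominated convergence.

To check uniform tameness, fix a small $\delta$. For $|\lambda-\lambda_0|\le2\delta$, the two densities are at most $C|x|^{\nu-1}$ and $C|x|^{2\alpha_0}$. Every interval centred on the support there has a half on which $W=0$, and this gives the lower bound on $\omega_N$.

For $|\lambda-\lambda_0|\ge\delta$ we have $N\le C\langle x\rangle^\nu$, so powers of $N$ are admissible in Eqs. (4) and (5). The upper bounds follow from Eq. (21) and $W\ge0$. The lower bound holds because $NW\le1$ within a distance $N^{-C}$ of the support.

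Theorems 1 and 2 now give the convergence, and Lemma 4(i) gives the positivity. ∎

Since the limit depends only on Eq. (20), any solved example identifies it. The Corollary thus contains the sine, Bessel and Airy laws of Ref. [1], and it applies to real exponents such as those of Ref. [9].

It also rules out the G-multicritical law of Ref. [1] for $m\ge2$. That law has the density $s^{-m}\mathrm G'^2-s^{m+1}\mathrm G^2$, where $(s^{-m}\mathrm G')'=s^{m+1}\mathrm G$. Hence $\mathrm G'=O(s^m)$, and the density vanishes at $s=0$, whereas the true density is positive there. The correct kernels for these edges are those of the Painlevé I hierarchy [5,6].

### 3.3 The Lorentzian comb and non-unique correlations

For $p>0$ put $y_n=n^{-p}$ and $z_n=n+iy_n$, and let

$$
d\sigma=\rho(x)\,dx,\qquad\rho(x)=\frac1\pi\sum_{n\ge1}\frac{y_n}{(x-n)^2+y_n^2},\qquad d\omega=dx . \tag{22}
$$

The density is positive and real-analytic. The profile is tame because $\rho\le C\langle x\rangle^p$.

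**Theorem 3.** *For this profile, $d=\lceil(p-1)/2\rceil$. If $p>1$, there are two uniformly tame sequences of ensembles with real-analytic potentials, $\alpha=0$ and $W\equiv0$, whose exact Dyson densities both converge locally uniformly to $\rho$, and whose densities of states have different limits.*

*Proof.* Let $E(z)=\prod_n(1-z/\bar z_n)e^{z/n}$. In the closed upper half-plane the $n$-th Lorentzian has logarithmic potential $\log|z-\bar z_n|$, so we may take $U=\log|E|$ there. Put

$$
\Theta_n(z)=\prod_{k\le n}\frac{z-z_k}{z-\bar z_k},\qquad\Theta=\lim_n\Theta_n,\qquad e_n(z)=\sqrt{\frac{y_n}\pi}\,\frac{\Theta_{n-1}(z)}{z-\bar z_n}.
$$

If $f\in\mathcal F$, then $f(z)/E(z)$ and $\overline{f(\bar z)}/E(z)$ are polynomially bounded in the upper half-plane and square integrable on $\mathbb R$. They therefore lie in the Hardy space $H^2$, which means that $f/E\in H^2\ominus\Theta H^2$. The $e_n$ form the Takenaka–Malmquist orthonormal basis of this space [18], and each $Ee_n$ lies in $\mathcal F$. So $f\mapsto f/E$ identifies the two spaces.

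Let $\mathcal R$ be the linear span of the $e_n$. It consists of the rational functions that vanish at infinity and have only simple poles, all among the $\bar z_n$. Let $c_l(F)$ be the coefficient of $z^{-l-1}$ in the expansion of $F\in\mathcal R$ at infinity. Then $Q^j\mathcal R$ is the common kernel of $c_0,\dots,c_{j-1}$, and its closure is $\mathcal F_j$ by Eq. (16). The codimension of $\mathcal F_j$ is thus the dimension of the space of bounded functionals in the span of $c_0,\dots,c_{j-1}$.

For $l\ge1$, the coefficient of $z^{-l}$ in $\log\Theta_{n-1}$ is

$$
-\frac1l\sum_{k<n}(z_k^l-\bar z_k^l)=O\Big(\sum_{k<n}k^{l-1-p}\Big)=o(n^l).
$$

The coefficient of $z^{-l}$ in $\Theta_{n-1}$ is then also $o(n^l)$. Hence $c_l(e_n)\sim\pi^{-1/2}n^{l-p/2}$ for every $l\geq0$. A combination with leading term $c_l$ is therefore bounded exactly when $2l<p-1$. This is an instance of the Ahern–Clark condition [18] at infinity. Counting such $l$ gives the value of $d$.

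Now let $p>1$. The first sequence has $N$ eigenvalues and the potential

$$
v_N(x)=\sum_{n\le N}\log|x-z_n| .
$$

Its exact Dyson density is the $N$-th partial sum $\rho_N$ of Eq. (22), with $W\equiv0$. Its density of states is $\sum_{n\le N}|e_n|^2=\rho_N$, which tends to $\rho$.

We shall need the kernel of the subspace of polynomials of degree at most $N-2$. This subspace is defined by $c_0=0$, so it is the orthogonal complement of

$$
\sum_{n\le N}\sqrt{y_n}\,e_n=\frac{1-\Theta_N}{2i\sqrt\pi}.
$$

The second sequence has $N+2$ eigenvalues and the potential

$$
v_N(x)+\frac23\sum_{a=1}^3\log|x-aT-iT^{-5}| .
$$

Its exact Dyson density is $\rho_N$ plus three distant Lorentzians of mass $2/3$ each, again with $W\equiv0$. The added density is at most $C\langle x\rangle^5$, so these ensembles are uniformly tame. It tends to zero locally uniformly as $T\to\infty$. Up to a constant, the weight has been multiplied by

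$$
w_T(x)=\prod_{a=1}^3\left|\frac{x-aT-iT^{-5}}{aT}\right|^{-4/3},
$$

which tends to $1$ locally uniformly.

Fix $N$ and let $T\to\infty$. Consider $F=P/\prod_{n\le N}(z-\bar z_n)$ with $\deg P\le N+1$ and $\int|F|^2w_T\,dx\le1$. The coefficients of $P$ stay bounded, so uniformly in $T$,

$$
F(z)=A_1z+A_0+A_{-1}z^{-1}+O(z^{-2}),\qquad z\to\infty .
$$

Each interval $|x-aT|\le T^{-5}$ has $w_T$-mass at least $cT^3$. It therefore contains a point at which $F=O(T^{-3/2})$. The matrix with rows $(a,1,1/a)$, $a=1,2,3$, is invertible. Hence $A_1T$, $A_0$ and $A_{-1}/T$ are all $O(T^{-3/2})$, and all three coefficients tend to zero.

Every limit point of such $F$ thus has $\deg P\le N-2$ and norm at most one. The kernels $K_{N,T}$ of the second sequence consequently satisfy

$$
\limsup_{T\to\infty}K_{N,T}(x,x)\le\rho_N(x)-\frac{|1-\Theta_N(x)|^2}{4\pi\sum_{n\le N}y_n}. \tag{23}
$$

Choose a real $x_0$ with $\Theta(x_0)\ne1$. Since $\sum y_n<\infty$, the subtracted term at $x_0$ has a positive limit. Let $T=T(N)$ grow fast enough, and pass to a convergent subsequence by Theorem 1(b). Its limiting density of states at $x_0$ is smaller than $\rho(x_0)$. ∎

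The three distant peaks add two units to Dyson's density but trap three fermions. The missing fermion is taken from the highest occupied state. For $p>1$ that state remains normalizable in the microscopic window, so its loss is visible however far away the peaks are placed.

## 4 Concluding remarks

For uniformly tame unitary ensembles whose limiting Dyson density has infinite mass, the principle proposed in Ref. [1] holds up to one real parameter. The profile fixes a Hilbert space of entire functions and a finite number $d$ of bound states at its Fermi level. It does not fix how many of these states are occupied, and the highest occupied one may be filled fractionally. A power-law tail on one side, as in Theorem 2, excludes bound states, which explains why the principle succeeds in the usual scaling limits. The Lorentzian comb shows that it can fail even for a positive, real-analytic density.

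The proofs use the determinantal structure and do not extend as they stand to the other Dyson classes. Limits of finite mass are not covered, and we do not claim that the polynomial bounds in Eqs. (4) and (5) are the weakest possible.

## References

1. E. Kanzieper and V. Freilikher, *Random matrix models with log-singular level confinement: method of fictitious fermions*, cond-mat/9704149.
2. P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. **52** (1999) 1335.
3. A. B. J. Kuijlaars and M. Vanlessen, math-ph/0305044.
4. T. Claeys, A. B. J. Kuijlaars and M. Vanlessen, math-ph/0508062; A. R. Its, A. B. J. Kuijlaars and J. Östensson, arXiv:0704.1972.
5. T. Claeys and M. Vanlessen, Comm. Math. Phys. **273** (2007) 499.
6. D. Dai, J.-H. Du and C. Lu, arXiv:2609.26412.
7. E. Levin and D. S. Lubinsky, Adv. Math. **219** (2008) 743; K. T.-R. McLaughlin and P. D. Miller, Int. Math. Res. Not. (2008).
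8. T. Claeys, I. Krasovsky and O. Minakov, arXiv:2209.07253.
9. R. A. Janik, hep-th/0201167; G. Akemann and G. Vernizzi, hep-th/0201165.
10. D. S. Lubinsky, J. Funct. Anal. **256** (2009) 3688.
11. B. Eichinger, M. Lukić and H. Woracek, arXiv:2409.18045; B. Eichinger, A. Kheifets, M. Lukić and P. Yuditskii, arXiv:2607.28379.
12. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.
13. R. Berman, Indiana Univ. Math. J. **58** (2009) 1921.
14. L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.
15. T. Claeys, *Birth of a cut in unitary random matrix ensembles*, Int. Math. Res. Not. (2008).
16. H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.
17. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
18. S. R. Garcia, J. Mashreghi and W. T. Ross, *Introduction to Model Spaces and their Operators*, Cambridge University Press, 2016; P. R. Ahern and D. N. Clark, Amer. J. Math. **92** (1970) 332.
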